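\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ab}{\mathbf{a}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\mathop{\mathrm{dom}}}
\newcommand{\intC}{\mathrm{int}\,C}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\PGA}{PGA-$\mathcal{B}$}
\newcommand{\PPA}{PPA-$\mathcal{B}$}

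\title{Accelerating the Bregman Proximal Gradient Algorithm\\ by Step Sizes Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Liang and Shen showed that one step of the Bregman proximal gradient algorithm is a Bregman proximal point step, and deduced an $\mathcal{O}(1/k)$ rate. We prove that the same algorithm, with no momentum or averaging, converges polynomially faster when its step sizes are varied. For every self-concordant kernel, including Burg's entropy and the log-determinant, the rate is $k^{-p}$ up to logarithmic factors, where $p=\log_2(1+\sqrt2)>1.271$. This extends the silver step size rate beyond Euclidean geometry. The bound has no explicit dependence on the dimension and allows any closed convex regularizer. For barrier kernels it also covers solutions on the boundary. The proof shows that a whole run of short and long steps obeys the inequality of one large proximal point step. We give a predetermined schedule and a line search variant. The latter needs neither the self-concordance constant nor the distance to a solution, and it keeps the $\mathcal{O}(1/k)$ rate for arbitrary kernels.
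\end{abstract}

\section{Introduction}

Proximal algorithms with Bregman distances are standard tools for convex problems whose gradients are not Lipschitz continuous. Examples are Poisson inverse problems \cite{BBT}, D-optimal design \cite{LFN} and market equilibria \cite{BDX}.

Consider the composite problem
\begin{equation*}
\textbf{(P)}\quad \min_{\xb\in C}~\{F(\xb):=f(\xb)+g(\xb)\},
\end{equation*}
where $C\subset\RR^d$ is closed and convex, $f$ is convex and differentiable, and $g$ is convex. Let $D_h$ be the Bregman distance of a kernel $h$. The Bregman proximal point algorithm \cite{CZ,CT} iterates
\begin{equation*}
\text{(\PPA)}\quad \xb_{k+1}=\argmin_{\xb\in C}\Big\{F(\xb)+\frac1{\gamma_k}D_h(\xb,\xb_k)\Big\}.
\end{equation*}
Its step sizes may be arbitrarily large, but its subproblem is usually hard. The Bregman proximal gradient algorithm linearizes $f$:
\begin{equation}\label{eq:pga}
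\text{(\PGA)}\quad \xb_{k+1}=\argmin_{\xb\in C}\Big\{g(\xb)+\inner{\xb}{\nabla f(\xb_k)}+\frac1{\gamma_k}D_h(\xb,\xb_k)\Big\}.
\end{equation}
Zhou, Liang and Shen \cite{ZLS} observed that \eqref{eq:pga} minimizes $F+D_{\ell_k}(\cdot,\xb_k)$, where $\ell_k=\frac1{\gamma_k}h-f$. If $\gamma_k\equiv\gamma$ and $\ell=\frac1\gamma h-f$ is convex, the theory of \PPA{} then gives
\begin{equation}\label{eq:source}
F(\xb_k)-F(\ub)\le \frac{D_\ell(\ub,\xb_0)}{k}
\end{equation}
for every comparison point $\ub$. Bounds of the same order in terms of $D_h$ appear in \cite{BDX,BBT,LFN}, and the convexity of $\ell$ is now called relative smoothness.

Later work has identified several obstacles to improving \eqref{eq:source}. With a constant step size, the order $1/k$ is already tight for the Euclidean kernel \cite{DT}. For unrestricted kernels, no Bregman first-order method has a better order \cite{DTAB}. An $\Omega(1/k)$ lower bound also holds for the Shannon entropy in high dimension \cite{AO}. For logarithmic barriers and boundary solutions, constant step sizes give $\mathcal{O}(\log k/k)$ \cite{LFN,DMT}, and De Marchi, Malitsky and Taylor \cite{DMT} show that this is tight over their class of barriers. Faster rates have been proved for methods with momentum under further conditions, such as triangle scaling or bounded gains \cite{HRX}, bounded distortion along the iterates \cite{Sci}, or other compatibility conditions \cite{CLWXY,YTT}. All of these methods replace \eqref{eq:pga} by a different iteration.

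In Euclidean geometry, the iteration need not be changed. Altschuler and Parrilo \cite{AP} proved that gradient descent with the \emph{silver} step sizes has the rate $\mathcal{O}(k^{-p})$, where
\begin{equation*}
\rho:=1+\sqrt2,\qquad p:=\log_2\rho=1.2715\ldots
\end{equation*}
Grimmer, Shu and Wang \cite{GSW1} concurrently obtained acceleration with a smaller exponent. Rules for gluing schedules were developed in \cite{GSW2,ZJ}. The silver rate was extended to the Euclidean proximal gradient algorithm by Bok and Altschuler \cite{BA}, which is the result closest to ours, and to the relaxed proximal point algorithm in \cite{WMYZ}. These proofs rest on exact identities between quadratic forms. To our knowledge, no such result is available for non-quadratic kernels.

Our contributions are as follows. We extend the viewpoint of \cite{ZLS} from one step to a run of steps, in which the individual functions $\ell_k$ need not be convex. We prove a gluing inequality for such runs that holds for every kernel and has the asymmetry of $D_h$ as its only error term (Theorem~\ref{thm:glue}). For self-concordant kernels, this yields a predetermined schedule for which the last iterate of \PGA{} has the silver rate up to logarithms (Theorem~\ref{thm:fixed}). We then choose the steps by a line search (Theorem~\ref{thm:ls}). If $h$ is self-concordant with constant $M$, the point $\hat\xb_k$ held after $k$ attempted steps satisfies
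\begin{equation}\label{eq:intro}
F(\hat\xb_k)-F(\ub)\le c\,\frac{D_\ell(\ub,\xb_0)}{k^{p}}\Big(1+M\sqrt{\gamma D_\ell(\ub,\xb_0)}\,\log_2^2(4k)\Big)^{p-1},
\end{equation}
where $c$ is an absolute constant. For the sparse Poisson problem studied in \cite{ZLS}, the guarantee for \PGA{} improves from $\mathcal{O}(\log k/k)$ to $\mathcal{O}(\log^2k/k^{p})$. By \cite{DTAB,AO}, some condition on the kernel is necessary for a bound such as \eqref{eq:intro}.

Section~\ref{sec:unify} relates runs of \PGA{} to \PPA{} and analyzes the predetermined schedule. Section~\ref{sec:ls} treats the line search, Section~\ref{sec:app} gives applications, and Section~\ref{sec:con} concludes.

\section{Viewing a Run of \PGA{} as a Step of \PPA}\label{sec:unify}

\subsection{Preliminaries on Bregman Distance and Local Norms}

Throughout, $h$ is a proper, lower semicontinuous convex function with $\emptyset\neq\intC\subset\dom h\subset C$. It is differentiable and strictly convex on $\intC$. For any function $\psi$ that is differentiable at $\yb$, convex or not, we write
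\[
D_\psi(\xb,\yb)=\psi(\xb)-\psi(\yb)-\inner{\nabla\psi(\yb)}{\xb-\yb}.
\]
This expression is linear in $\psi$ and satisfies the three-point identity \cite{CT}
\begin{equation}\label{eq:three}
D_\psi(\ub,\xb)=D_\psi(\ub,\zb)+D_\psi(\zb,\xb)+\inner{\nabla\psi(\zb)-\nabla\psi(\xb)}{\ub-\zb}.
\end{equation}
Where $\nabla^2h(\xb)\succ0$, let $\|\db\|_\xb=\inner{\nabla^2h(\xb)\db}{\db}^{1/2}$, and let $\|\cdot\|_\xb^*$ be the dual norm.

\begin{definition}[Regular Kernel]\label{def:reg}
Let $M>0$. The kernel $h$ is \emph{$M$-regular at} $\bar\xb\in\intC$ if $\nabla^2h(\bar\xb)\succ0$ and:
\begin{enumerate}
\item[(a)] the ellipsoid $W=\{\wb:\|\wb-\bar\xb\|_{\bar\xb}\le\frac1{2M}\}$ lies in $\intC$, and $\nabla^2h$ is continuous and positive definite on $W$;
\item[(b)] for all $\yb,\wb\in W$ with $r:=M\|\wb-\yb\|_\yb<1$,
\[
(1-r)^2\nabla^2h(\yb)\preceq\nabla^2h(\wb)\preceq(1-r)^{-2}\nabla^2h(\yb).
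\]
\end{enumerate}
\end{definition}

\begin{example}[Self-Concordant Kernels]\label{ex:sc}
Suppose that $\dom h=\intC$, that $h$ is $C^3$ with positive definite Hessian, and that $|\nabla^3h(\xb)[\db,\db,\db]|\le2M\|\db\|_\xb^3$ for all $\xb\in\intC$ and all $\db$. Then $h$ is $M$-regular at every point of $\intC$. This is \cite[Theorems 4.1.5 and 4.1.6]{Nes} applied to $M^2h$. Burg's entropy $-\sum_j\log x_j$, the function $-\log\det X$ and the logarithmic barrier of a polytope all have $M=1$. The Euclidean kernel is $M$-regular for every $M>0$.
\end{example}

\begin{example}[Smooth Kernels on Compact Sets]\label{ex:compact}
Let $h$ be $C^3$ with positive definite Hessian on $\intC$. Then each compact subset of $\intC$ admits a common constant $M$. Indeed, on a compact neighborhood of that subset we have $\nabla^2h\succeq aI$ and $\|\nabla^3h\|\le b$ for some $a,b>0$. Any sufficiently large $M\ge ba^{-3/2}$ satisfies (a) and (b).
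\end{example}

We use regularity through the following estimates. Let $h$ be $M$-regular at $\bar\xb$, and let $U=\{\wb:\|\wb-\bar\xb\|_{\bar\xb}\le R\}$ with $MR\le1/100$. For $\yb,\ub,\wb\in U$, put $r=M\max\{\|\ub-\yb\|_\yb,\|\wb-\yb\|_\yb\}$. Then $r\le3MR$, and Taylor's formula on the segment $[\wb,\ub]$ gives
\begin{equation}\label{eq:quad}
\tfrac13\|\ub-\wb\|_\yb^2\le\frac{(1-r)^2}{2}\|\ub-\wb\|_\yb^2\le D_h(\ub,\wb)\le\frac{\|\ub-\wb\|_\yb^2}{2(1-r)^2}\le\|\ub-\wb\|_\yb^2 .
\end{equation}
Since $(1-r)^{-2}\le1+3r$ in this range, we also have
\begin{equation}\label{eq:cubic}
\big|D_h(\ub,\wb)-\tfrac12\|\ub-\wb\|_\yb^2\big|\le 6r^3/M^2 .
\end{equation}

\subsection{Connecting Runs of \PGA{} to \PPA}

A step \eqref{eq:pga} is called \emph{well defined} if its subproblem has a minimizer in $\intC$. That minimizer is then the next iterate. The following assumptions hold in the rest of the paper.

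\begin{assum}\label{as:1}
The functions $f,g$ are proper, lower semicontinuous and convex. Moreover, $\dom f\supset\dom h$, $f$ is differentiable on $\intC$, $\xb_0\in\dom g\cap\intC$, and $F^*:=\inf_CF>-\infty$.
\end{assum}

\begin{assum}\label{as:2}
A number $\gamma>0$ is given such that $\ell:=\frac1\gamma h-f$ is convex on $\intC$, and steps of size $\gamma$ are well defined.
\end{assum}

We do not assume that longer steps are well defined. Let $X=\dom h\cap\dom g$.

\begin{definition}[Run and Surplus]
A \emph{run} is a sequence $\xb_0,\dots,\xb_N$ in $\dom g\cap\intC$ generated by \eqref{eq:pga} with positive step sizes $\gamma_0,\dots,\gamma_{N-1}$. Its \emph{time} is $H=\sum_i\gamma_i$. With $\ell_i=\frac1{\gamma_i}h-f$, its \emph{surplus} is
\begin{equation}\label{eq:surplus}
S=\sum_{i=0}^{N-1}\gamma_i\big[F(\xb_{i+1})+D_{\ell_i}(\xb_{i+1},\xb_i)-F(\xb_N)\big].
\end{equation}
\end{definition}

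A single step of size $\gamma$ has surplus $\gamma D_\ell(\xb_1,\xb_0)\ge0$. The next lemma shows that any run with nonnegative surplus obeys the basic inequality of one \PPA{} step of size $H$.

\begin{lemma}\label{lem:run}
Every run satisfies, for all $\ub\in X$,
\begin{equation}\label{eq:run}
H\big(F(\xb_N)-F(\ub)\big)+D_h(\ub,\xb_N)+S\le\gamma_0D_{\ell_0}(\ub,\xb_0)\le D_h(\ub,\xb_0).
\end{equation}
\end{lemma}

\begin{proof}
As in \cite[Theorem 1]{ZLS}, linearity gives
\[
F(\xb)+D_{\ell_i}(\xb,\xb_i)=f(\xb_i)+\inner{\nabla f(\xb_i)}{\xb-\xb_i}+g(\xb)+\tfrac1{\gamma_i}D_h(\xb,\xb_i).
\]
This function is minimized at $\xb_{i+1}$. The optimality condition and \eqref{eq:three} yield
\begin{equation}\label{eq:step}
\gamma_i\big[F(\xb_{i+1})+D_{\ell_i}(\xb_{i+1},\xb_i)\big]+D_h(\ub,\xb_{i+1})\le\gamma_iF(\ub)+D_h(\ub,\xb_i)-\gamma_iD_f(\ub,\xb_i).
\end{equation}
Sum over $i$ and use $D_f\ge0$.
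\end{proof}

\begin{coro}\label{cor:chain}
Suppose that consecutive runs lead from $\zb_0=\xb_0$ to $\zb_1,\dots,\zb_J$, with times $\tau_1,\dots,\tau_J$ and nonnegative surpluses. Suppose also that the very first step has size $\gamma$. Then $F(\zb_j)\le F(\zb_{j-1})$ for each $j$, and
\begin{equation}\label{eq:chain}
\sum_{j=1}^J\tau_j\big(F(\zb_j)-F(\ub)\big)+D_h(\ub,\zb_J)\le\gamma D_\ell(\ub,\xb_0),\qquad\forall\ub\in X.
\end{equation}
\end{coro}

\begin{proof}
For the first claim, apply \eqref{eq:run} to the $j$-th run with $\ub=\zb_{j-1}$. For the second, sum \eqref{eq:run} over the runs.
\end{proof}

Runs of one step give back \eqref{eq:source}. To do better, we need runs with nonnegative surplus whose time grows faster than their number of steps. Following the pattern of the Euclidean schedules \cite{AP,GSW2,ZJ}, we join two runs by one additional step.

\begin{thm}\label{thm:glue}
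Let $0<m<1$. Suppose that a run from $\xb$ to $\yb$ is followed by one step of size $mH$ from $\yb$ to $\yb'$, and then by a run from $\yb'$ to $\zb$. Let both runs have time $H$, and let their surpluses be $S_1$ and $S_2$. Put
\[
\Gamma=mH\big[g(\yb)-g(\yb')+\inner{\nabla f(\yb)}{\yb-\yb'}\big]-D_h(\yb',\yb).
\]
Then the surplus $S$ of the combined run satisfies
\begin{equation}\label{eq:glue}
S\ge S_1+\frac{3+m}{1-m}\,(S_2-\Gamma)-\frac{1+m}{1-m}\big[D_h(\zb,\yb)-D_h(\yb,\zb)\big].
\end{equation}
\end{thm}

\begin{proof}
Let $\phi=H(F(\yb)-F(\zb))$. The three parts of the run contribute $S_1+\phi$, $m\phi-\Gamma$ and $S_2$ to \eqref{eq:surplus}. Hence
\begin{equation}\label{eq:add}
S=S_1+S_2-\Gamma+(1+m)\phi .
\end{equation}
For the middle step, \eqref{eq:step} implies
\begin{equation}\label{eq:mid}
mH\big(F(\yb)-F(\ub)\big)\le\Gamma+D_h(\ub,\yb)-D_h(\ub,\yb'),\qquad\forall\ub\in X.
\end{equation}
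Take $\ub=\yb$ and $\ub=\zb$, first in \eqref{eq:mid} and then in \eqref{eq:run} for the second run. This gives
\begin{align}
D_h(\yb,\yb')&\le\Gamma, & m\phi&\le\Gamma+D_h(\zb,\yb)-D_h(\zb,\yb'),\label{eq:A}\\
\phi&\ge S_2+D_h(\yb,\zb)-D_h(\yb,\yb'), & S_2&\le D_h(\zb,\yb').\label{eq:B}
\end{align}
The four inequalities add up to
\[
(1-m)\phi\ge2(S_2-\Gamma)-\big[D_h(\zb,\yb)-D_h(\yb,\zb)\big].
\]
Substituting this into \eqref{eq:add} proves \eqref{eq:glue}.
\end{proof}

The Euclidean case shows where $\rho$ comes from. Suppose that each of the two runs has surplus at least $\frac12H^2\|\vb\|^2$ for some subgradient $\vb$ of $F$ at its endpoint. Then $\Gamma\le m^2S_1$, and the last term of \eqref{eq:glue} vanishes. For $m=\sqrt2-1$ we have $\frac{3+m}{1-m}=\rho^2=m^{-2}$, so $S\ge\rho^2S_2$. The combined run therefore has the same property, with time $\rho H$.

For other kernels this argument has no room for error, and errors made in short runs are passed on at every gluing. We control them by shortening the middle steps slightly and by adding a term of order $S^{3/2}$ to the induction hypothesis.

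\subsection{Convergence Rate with a Predetermined Schedule}

Define step size sequences $\pi_n$ with times $H_n$ by $\pi_0=(\gamma)$, $H_0=\gamma$ and
\begin{equation}\label{eq:sched}
m_n=\sqrt2-1-\frac1{(n+2)^2},\qquad \pi_{n+1}=(\pi_n,\;m_nH_n,\;\pi_n),\qquad H_{n+1}=(2+m_n)H_n .
\end{equation}
The sequence $\pi_n$ has $2^{n+1}-1$ entries. Since $\sum_{n\ge0}(n+2)^{-2}<0.65$, we have
\begin{equation}\label{eq:H}
2H_n\le H_{n+1}\le\tfrac52H_n,\qquad 0.7\,\gamma\,2^{np}\le H_n\le\gamma\,2^{np}.
\end{equation}
The key lemma says that $\pi_n$ is safe unless $F$ can be decreased substantially near the starting point.

\begin{lemma}\label{lem:key}
There is an absolute constant $c_0\in(0,1/100]$ with the following property. Let $n\ge0$, and let $h$ be $M$-regular at $\bar\xb\in\dom g\cap\intC$. Put
\[
R=\frac{c_0}{M(n+1)^2},\qquad U=\{\wb:\|\wb-\bar\xb\|_{\bar\xb}\le R\},\qquad\Delta=F(\bar\xb)-\min_UF .
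\]
If $H_n\Delta\le R^2/4$, then the $\pi_n$-run from $\bar\xb$ is well defined and has nonnegative surplus.
\end{lemma}

\begin{proof}
Multiplying $f,g,h$ by $M^2$ does not change the iterates, so we may assume $M=1$. In Steps 1--3 we replace $g$ by the sum of $g$ and the indicator function of $U$. Steps of every size are then well defined and stay in $U$. Step 4 shows that this constraint is inactive.

By \eqref{eq:run} with $\ub=\xb_N$ and by \eqref{eq:quad}, every run in $U$ has surplus at most $4R^2$. Let
\[
\chi(S)=S+KS^{3/2},\qquad c_0=\frac1{1000K},
\]
where the absolute constant $K\ge5$ is fixed in Step 3. Every nonnegative surplus $S$ then satisfies
\begin{equation}\label{eq:small}
K\sqrt S\le\frac{1}{500(n+1)^2}.
\end{equation}
We prove the following claim by induction on $i=0,\dots,n$. For every $\pi_i$-run in $U$, with surplus $S$ and endpoint $\zb$,
\begin{equation}\label{eq:claim}
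S\ge0\quad\text{and}\quad\tfrac12\big(H_i\|\vb\|_\zb^*\big)^2\le\chi(S)\quad\text{for some }\vb\in\nabla f(\zb)+\partial g(\zb).
\end{equation}

\emph{Step 1: the case $i=0$.} Let the step go from $\xb$ to $\zb$. Then $S=\gamma D_\ell(\zb,\xb)\ge0$. The optimality condition shows that $\vb=\nabla\ell(\xb)-\nabla\ell(\zb)$ lies in $\nabla f(\zb)+\partial g(\zb)$. We use the Bregman cocoercivity argument of \cite{DEH}. By \eqref{eq:three} and the convexity of $\ell$ and $f$,
\[
0\le\gamma D_\ell(\wb,\xb)\le D_h(\wb,\zb)+S-\gamma\inner{\vb}{\wb-\zb},\qquad\forall\wb\in\intC .
\]
For $0<r\le3R$, the points with $\|\wb-\zb\|_\zb=r$ lie in the ellipsoid $W$ of Definition~\ref{def:reg}. They therefore satisfy $D_h(\wb,\zb)\le\frac12r^2(1+3r)$, and we obtain
\[
\gamma\|\vb\|_\zb^*\le\frac Sr+\frac r2(1+3r).
\]
If $S=0$, letting $r\to0$ gives $\vb=0$. Otherwise take $r=\sqrt{2S}\le3R$, which gives
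\[
\tfrac12(\gamma\|\vb\|_\zb^*)^2\le S\big(1+\tfrac32r\big)^2\le S+5S^{3/2}.
\]

\emph{Step 2: estimates for one gluing.} Assume \eqref{eq:claim} for some $i<n$. Split a $\pi_{i+1}$-run as in Theorem~\ref{thm:glue}, with $H=H_i$ and $m=m_i\in[0.16,0.42]$, and keep the notation of its proof. Then $S_1,S_2\ge0$. Let $\vb$ be the subgradient at $\yb$ given by \eqref{eq:claim}, and put
\[
s=H\|\vb\|_\yb^*,\qquad\ab=\yb-\yb',\qquad\db=\yb'-\zb .
\]
By \eqref{eq:claim} and \eqref{eq:small}, $\frac12s^2\le\chi(S_1)\le2S_1$. In this step $\|\cdot\|$ means $\|\cdot\|_\yb$, with inner product $\inner{\cdot}{\cdot}_\yb$. All constants in $\mathcal{O}(\cdot)$ are absolute and do not depend on $K$.

Since $\vb-\nabla f(\yb)\in\partial g(\yb)$, we have
\begin{equation}\label{eq:Gamma}
\Gamma\le ms\|\ab\|-D_h(\yb',\yb).
\end{equation}
Together with \eqref{eq:A} and \eqref{eq:quad}, this gives $(1-\|\ab\|)^2\|\ab\|^2\le ms\|\ab\|$. As $\|\ab\|\le0.03$, it follows that
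\begin{equation}\label{eq:a}
\|\ab\|\le s,\qquad\|\ab\|\le ms+3s^2 .
\end{equation}
Convexity of $F$ gives $\phi\le s\|\yb-\zb\|$. By \eqref{eq:B} and \eqref{eq:quad}, we then have $\frac13\|\yb-\zb\|^2\le s\|\yb-\zb\|+s^2$. Hence $\|\yb-\zb\|\le4s$ and $\|\db\|\le5s$. By \eqref{eq:cubic}, every Bregman distance among $\yb,\yb',\zb$ equals half the squared distance up to $\mathcal{O}(s^3)$. In particular,
\begin{equation}\label{eq:err}
|D_h(\zb,\yb)-D_h(\yb,\zb)|=\mathcal{O}(s^3),\qquad\Gamma\le\tfrac12m^2s^2+\mathcal{O}(s^3).
\end{equation}

We next show that
\begin{equation}\label{eq:mono}
S_2\le\tfrac12s^2+\mathcal{O}(s^3).
\end{equation}
If $\|\db\|\le s$, this follows from $S_2\le D_h(\zb,\yb')$. Suppose that $\|\db\|>s$. Combining the two bounds on $\phi$ in \eqref{eq:A} and \eqref{eq:B}, and then using \eqref{eq:Gamma}, we get
\begin{align*}
m\big(S_2+\tfrac12\|\db\|^2+\inner{\ab}{\db}_\yb\big)
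&\le\Gamma+\tfrac12\|\ab\|^2+\inner{\ab}{\db}_\yb+\mathcal{O}(s^3)\\
&\le ms\|\ab\|+\inner{\ab}{\db}_\yb+\mathcal{O}(s^3).
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:a},
\[
m\big(S_2+\tfrac12\|\db\|^2\big)\le\|\ab\|\big(ms+(1-m)\|\db\|\big)+\mathcal{O}(s^3)\le ms\|\db\|+\mathcal{O}(s^3).
\]
Since $s\|\db\|-\frac12\|\db\|^2\le\frac12s^2$, this proves \eqref{eq:mono}.

Now put $\lambda=2+m$, $\kappa=\frac{3+m}{1-m}$ and $\sigma=1-\kappa m^2$. Direct computation gives
\begin{equation}\label{eq:sigma}
\kappa+\sigma=\lambda^2,\qquad 1\ge\sigma=\frac{1+m}{1-m}\big(2-(1+m)^2\big)\ge\frac2{(i+2)^2}\ge\frac{2}{(n+1)^2}.
\end{equation}
Consequently,
\[
S_1+\kappa\big(S_2-m^2\chi(S_1)\big)=\lambda^2S_2+\sigma\big(\chi(S_1)-S_2\big)-KS_1^{3/2}.
\]
Recall that $\frac12s^2\le\chi(S_1)$ and $s^3\le8S_1^{3/2}$. By \eqref{eq:glue}, \eqref{eq:err} and \eqref{eq:mono}, there is thus an absolute constant $c_1\ge1$, independent of $K$, such that
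\begin{align}
&\Gamma\le m^2\chi(S_1)+c_1S_1^{3/2},\qquad S_2\le\chi(S_1)+c_1S_1^{3/2},\label{eq:E1}\\
&S\ge\lambda^2S_2+\sigma\big(\chi(S_1)-S_2\big)-(K+c_1)S_1^{3/2}.\label{eq:E2}
\end{align}

\emph{Step 3: closing the induction.} Fix $K=12c_1$. The combined run and the second run have the same endpoint, and $H_{i+1}=\lambda H_i$. It is therefore enough to show that $S\ge0$ and $\chi(S)\ge\lambda^2\chi(S_2)$.

Suppose first that $S_2\le S_1/2$. By \eqref{eq:sigma} and \eqref{eq:small},
\[
\sigma\big(\chi(S_1)-S_2\big)\ge\frac{S_1}{(n+1)^2}\ge(K+c_1)S_1^{3/2}.
\]
So \eqref{eq:E2} gives $S\ge\lambda^2S_2\ge0$, and $\chi(S)\ge\chi(\lambda^2S_2)\ge\lambda^2\chi(S_2)$.

Suppose now that $S_2>S_1/2$. By \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:small},
\[
S\ge\lambda^2S_2-(K+2c_1)S_1^{3/2}\ge\lambda^2S_2-3.5KS_2^{3/2}\ge0.99\lambda^2S_2\ge0 .
\]
Since $0.98\lambda^3-3.5\ge\lambda^2$ for $\lambda\ge2$, we conclude that
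\[
\chi(S)\ge\lambda^2S_2+K(0.98\lambda^3-3.5)S_2^{3/2}\ge\lambda^2\chi(S_2).
\]
This proves \eqref{eq:claim}. We also note from \eqref{eq:E1} and \eqref{eq:small} that $\Gamma\le S_1$ at every gluing.

\emph{Step 4: removing the constraint.} We claim that for $i\le n$, every iterate $\wb$ of a $\pi_i$-run in $U$ that starts at $\xb$ satisfies
\begin{equation}\label{eq:stay}
D_h(\bar\xb,\wb)\le D_h(\bar\xb,\xb)+H_i\Delta .
\end{equation}
For $i=0$ this follows from \eqref{eq:run}. In a $\pi_{i+1}$-run, the induction hypothesis covers the iterates up to $\yb$. Taking $\ub=\bar\xb$ in \eqref{eq:run} and \eqref{eq:mid} gives
\[
D_h(\bar\xb,\yb')\le D_h(\bar\xb,\xb)+(1+m_i)H_i\Delta-S_1+\Gamma\le D_h(\bar\xb,\xb)+(1+m_i)H_i\Delta .
\]
The induction hypothesis for the run from $\yb'$ covers the remaining iterates. This proves \eqref{eq:stay}.

For the $\pi_n$-run from $\bar\xb$, \eqref{eq:quad} and \eqref{eq:stay} give $\frac13\|\wb-\bar\xb\|_{\bar\xb}^2\le H_n\Delta\le R^2/4$. So every iterate lies in the interior of $U$. Each subproblem is convex, and hence each iterate also solves the subproblem without the constraint $U$. The run is therefore a run of the original problem, and its surplus is nonnegative by \eqref{eq:claim}.
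\end{proof}

We can now improve the rate in \eqref{eq:source}. In what follows, $\Lambda=\log_2(4k)$.

\begin{thm}\label{thm:fixed}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $h$ be $M$-regular at every point of $\intC$. Fix $k\ge1$ and a number $E$ such that
\[
E\ge D_\ell(\ub,\xb_0)+k^p\big(F(\ub)-F^*\big)\quad\text{for some }\ub\in X .
\]
Put $J=\lceil1+10c_0^{-2}M^2\gamma E\Lambda^4\rceil$. There are step sizes $\gamma_0,\dots,\gamma_{k-1}$, depending only on $k$, $\gamma$ and $J$, for which \PGA{} is well defined and
\begin{equation}\label{eq:fixed}
F(\xb_k)-F^*\le\frac{21\,E\,J^{p-1}}{k^p}.
\end{equation}
In particular, if \textbf{(P)} has a solution $\xb^*\in\dom h$, then any $E\ge D_\ell(\xb^*,\xb_0)$ is admissible.
\end{thm}

\begin{proof}
If $k<4J$, use the constant step size $\gamma$. Corollary~\ref{cor:chain} gives $F(\xb_k)-F^*\le E/k\le E(4J)^{p-1}/k^p$.

Otherwise, let $n\ge0$ be the largest integer with $2^{n+2}J\le k$. Use $J$ copies of $\pi_0$, then $J$ copies of $\pi_1$, and so on up to $J$ copies of $\pi_n$. These take fewer than $k$ steps. Fill the remaining steps with copies of $\pi_0$. By \eqref{eq:H}, a run of $N$ steps in this schedule has time at most $\gamma N^p$. The total time is therefore at most $\gamma k^p$.

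We show in order that these runs are well defined and have nonnegative surplus. This is clear for copies of $\pi_0$. Suppose that it holds for all runs so far, that their total time is $t$, and that they end at $\bar\xb$. By Corollary~\ref{cor:chain},
\begin{equation}\label{eq:gap}
t\big(F(\bar\xb)-F^*\big)\le\gamma D_\ell(\ub,\xb_0)+t\big(F(\ub)-F^*\big)\le\gamma E .
\end{equation}
If the next run uses $\pi_i$ with $i\ge1$, then $t\ge JH_{i-1}$ and $i+1\le\Lambda$. Hence
\[
H_i\big(F(\bar\xb)-F^*\big)\le\frac{5\gamma E}{2J}\le\frac{c_0^2}{4M^2(i+1)^4},
\]
and Lemma~\ref{lem:key} applies to that run.

At the end we have $t\ge JH_n\ge0.7\gamma J(k/(8J))^p$. Since $8^p/0.7<21$, \eqref{eq:gap} gives \eqref{eq:fixed}.
\end{proof}

\section{\PGA{} with Line Search over Runs}\label{sec:ls}

The schedule in Theorem~\ref{thm:fixed} depends on $M$, $E$ and $k$. None of these is needed if we monitor the surplus, which requires only function values and one running sum. The line search of \cite{ZLS} accepts a step when $D_{\ell_k}(\xb_{k+1},\xb_k)\ge0$, that is, when the surplus of that one step is nonnegative. Algorithm~\ref{alg} applies this test to longer and longer runs. When the test fails, it returns to the last accepted point and restarts the schedule.

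\begin{algorithm}[ht]
\caption{\PGA{} with backtracking over runs}\label{alg}
Set $\hat\xb=\xb_0$\;
\For{epoch $j=1,2,\dots$}{
Start a new run with one step of size $\gamma$ from $\hat\xb$, and set $\hat\xb$ to its endpoint\;
\For{$n=0,1,\dots$}{
Extend the current $\pi_n$-run to a $\pi_{n+1}$-run, using the step sizes $(m_nH_n,\pi_n)$\;
\eIf{all new steps are well defined and the extended run has surplus $S\ge0$}
{set $\hat\xb$ to the endpoint of the extended run\;}
{discard the extension and end the epoch\;}
}
}
\end{algorithm}

The retained iterates form a single trajectory of \eqref{eq:pga}. Let $\hat\xb_k$ be the value of $\hat\xb$ after $k$ attempted steps. Discarded steps are included in this count.

\begin{thm}\label{thm:ls}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\ub\in X$ and $k\ge1$. For every kernel, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:ls1}
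F(\hat\xb_k)-F(\ub)\le\frac{4D_\ell(\ub,\xb_0)}k .
\end{equation}
Suppose in addition that $h$ is $M$-regular at every $\xb\in\intC$ with $D_h(\ub,\xb)\le D_h(\ub,\xb_0)$. Then, for an absolute constant $c$,
\begin{equation}\label{eq:ls2}
F(\hat\xb_k)-F(\ub)\le c\,\frac{D_\ell(\ub,\xb_0)}{k^p}\Big(1+M\Lambda^2\sqrt{\gamma D_\ell(\ub,\xb_0)}\Big)^{p-1}.
\end{equation}
\end{thm}

\begin{proof}
Suppose that the first $k$ attempted steps belong to epochs $1,\dots,J$. Let $\pi_{n_j}$ be the longest run of epoch $j$ accepted by then. It leads from $\zb_{j-1}$ to $\zb_j$, where $\zb_0=\xb_0$ and $\zb_J=\hat\xb_k$. Put
\[
\tau_j=H_{n_j},\quad t_j=\sum_{i\le j}\tau_i,\quad t=t_J,\quad D=\gamma D_\ell(\ub,\xb_0),\quad\varepsilon=F(\zb_J)-F(\ub).
\]
We have $D\ge0$: this holds for $\ub\in\intC$ by Assumption~\ref{as:2}, and for other $\ub\in X$ by continuity along the segment $[\xb_0,\ub]$. So we may assume $\varepsilon>0$. Corollary~\ref{cor:chain} and summation by parts give
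\begin{equation}\label{eq:abel}
t\varepsilon+\sum_{j=2}^Jt_{j-1}\big(F(\zb_{j-1})-F(\zb_j)\big)\le D ,
\end{equation}
and every term on the left is nonnegative. Thus $\varepsilon\le D/t$, and it remains to bound $t$ from below. Epoch $j$ attempts at most as many steps as $\pi_{n_j+1}$ has, so
\begin{equation}\label{eq:count}
k\le4\sum_{j=1}^J2^{n_j}.
\end{equation}
Since $\tau_j\ge\gamma2^{n_j}$, we get $t\ge\gamma k/4$. This proves \eqref{eq:ls1}.

For \eqref{eq:ls2}, we first show that a failed test certifies a decrease of $F$. Since $\varepsilon>0$, Corollary~\ref{cor:chain} gives $D_h(\ub,\zb_j)\le D_h(\ub,\xb_0)$ for all $j$. So $h$ is $M$-regular at each $\zb_j$. Let $j<J$, and write $\bar\xb=\zb_{j-1}$ and $R=c_0/(M(n_j+2)^2)$. The $\pi_{n_j+1}$-run from $\bar\xb$ failed. By Lemma~\ref{lem:key} and \eqref{eq:H}, there is a point $\wb$ with
\[
\|\wb-\bar\xb\|_{\bar\xb}\le R,\qquad\tau_j\big(F(\bar\xb)-F(\wb)\big)>R^2/10 .
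\]
Apply \eqref{eq:run} to the accepted run, with the comparison point $\wb'=\bar\xb+(\wb-\bar\xb)/20$. Convexity and \eqref{eq:quad} give
\[
\tau_j\big(F(\bar\xb)-F(\zb_j)\big)\ge\tau_j\big(F(\bar\xb)-F(\wb')\big)-D_h(\wb',\bar\xb)\ge\frac{R^2}{200}-\frac{R^2}{400}.
\]
As $2^{n_j+1}-1\le k$, we have $n_j+2\le\Lambda$. The right side is therefore at least $\delta:=c_0^2/(400M^2\Lambda^4)$. By \eqref{eq:abel},
\begin{equation}\label{eq:Q}
\sum_{j=2}^{J-1}\frac{t_{j-1}}{\tau_j}\le\frac D\delta .
\end{equation}

Now let $q=1/p$. By \eqref{eq:H} and \eqref{eq:count}, $k\le4(0.7\gamma)^{-q}\sum_j\tau_j^q$. We split this sum into three parts. The index $J$ contributes at most $t^q$. At an index with $\tau_j>t_{j-1}$, the total time at least doubles. These indices, which include $j=1$, contribute at most $t^q/(1-2^{-q})\le3t^q$.

Let $I$ be the set of remaining indices. For $j\in I$ we have $t_j\le2t_{j-1}$, so $\sum_{j\in I}t_j/\tau_j\le2D/\delta$ by \eqref{eq:Q}. Put $a=(1-q)/2$ and $b=a/(1-a)<1/2$, so that $(1-a)(1-b)=q$. H\"older's inequality gives
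\[
\sum_{j\in I}\tau_j^q\le\Big(\sum_{j\in I}\frac{t_j}{\tau_j}\Big)^{a}\Big(\sum_{j\in I}\tau_jt_j^{-b}\Big)^{1-a}
\le\Big(\frac{2D}\delta\Big)^a\Big(\int_0^t\theta^{-b}\,d\theta\Big)^{1-a}\le2\Big(\frac{2D}\delta\Big)^at^q .
\]
Altogether, $k\le c_2(t/\gamma)^q(1+D/\delta)^a$ for an absolute constant $c_2$. Raising this to the power $p$ yields
\[
t\ge c_2^{-p}\,\gamma\,k^p\,(1+D/\delta)^{-(p-1)/2}.
\]
Together with $\varepsilon\le D/t$ and the definition of $\delta$, this proves \eqref{eq:ls2}.
\end{proof}

Algorithm~\ref{alg} does not depend on $M$. For the Euclidean kernel we may therefore let $M\to0$ in \eqref{eq:ls2}. The logarithm disappears, and we recover the order $k^{-p}$ of \cite{AP,BA}.

\section{Applications}\label{sec:app}

A barrier kernel is infinite at a solution on the boundary of $C$. Because our bounds allow any comparison point, the shifting argument of \cite[Section 4]{LFN} and \cite[Section 3.2]{DMT} applies.

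\begin{coro}\label{cor:barrier}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Let $h$ be a $\nu$-self-concordant barrier, that is, a kernel as in Example~\ref{ex:sc} with $M=1$ for which $e^{-h/\nu}$ is concave on $\intC$. Suppose that \textbf{(P)} has a solution $\xb^*\in C$, possibly on the boundary. Put
\[
G_k=2\nu\log k+|\inner{\nabla h(\xb_0)}{\xb^*-\xb_0}| .
\]
Then Algorithm~\ref{alg} satisfies
\[
F(\hat\xb_k)-F^*\le\frac{c\,G_k\big(1+\Lambda^2\sqrt{G_k}\big)^{p-1}}{\gamma k^p}+\frac{F(\xb_0)-F^*}{k^2}=\mathcal{O}\Big(\frac{\log^2k}{k^p}\Big).
\]
The schedule of Theorem~\ref{thm:fixed} with $E=G_k/\gamma+F(\xb_0)-F^*$ gives $F(\xb_k)-F^*=\mathcal{O}(\log^3k/k^p)$.
\end{coro}

\begin{proof}
Let $\ub=(1-k^{-2})\xb^*+k^{-2}\xb_0\in\dom g\cap\intC$. Convexity gives $F(\ub)-F^*\le k^{-2}(F(\xb_0)-F^*)$. Since $e^{-h/\nu}$ is concave and positive on $\intC$, we have $e^{-h(\ub)/\nu}\ge k^{-2}e^{-h(\xb_0)/\nu}$. Hence $\gamma D_\ell(\ub,\xb_0)\le D_h(\ub,\xb_0)\le G_k$. Now apply Theorems \ref{thm:ls} and \ref{thm:fixed}. The resulting powers of $\log k$ are $1+\frac52(p-1)<2$ and $1+5(p-1)<3$.
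\end{proof}

\begin{example}[Sparse Poisson Inverse Problem]
Let $\ab_i\in\RR^d_+\setminus\{0\}$, let the counts $y_i\ge0$ be not all zero, and let $\mu>0$. The problem considered in \cite{BBT,ZLS} has $C=\RR_+^d$ and
\[
f(\xb)=\sum_i\Big(y_i\log\frac{y_i}{\inner{\ab_i}{\xb}}+\inner{\ab_i}{\xb}-y_i\Big),\qquad g(\xb)=\mu\|\xb\|_1 .
\]
A solution exists because $F$ is coercive. Take Burg's entropy, for which $\nu=d$, and take $\gamma=1/\sum_iy_i$. Then $\ell$ is convex by \cite[Lemma 7]{BBT}. The step \eqref{eq:pga} is
\[
(\xb_{k+1})_j=\frac{(\xb_k)_j}{1+\gamma_k(\xb_k)_j\big(\mu+\nabla_jf(\xb_k)\big)},\qquad j=1,\dots,d,
\]
and it is well defined exactly when all denominators are positive. This holds for $\gamma_k=\gamma$, since $x_j\nabla_jf(\xb)\ge-\sum_iy_i$. By Corollary~\ref{cor:barrier}, this update attains the rate $\mathcal{O}(\log^2k/k^p)$ when the $\gamma_k$ are chosen by Algorithm~\ref{alg}. The solution may have zero entries.
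\end{example}

\begin{example}[Shannon Entropy]
Let $h(\xb)=\sum_j(x_j\log x_j-x_j)$ on $\RR^d_+$, and suppose that \textbf{(P)} has a solution $\xb^*$ with positive entries. The set $\{\xb\in\intC:D_h(\xb^*,\xb)\le D_h(\xb^*,\xb_0)\}$ is then compact. By Example~\ref{ex:compact} and Theorem~\ref{thm:ls},
\[
F(\hat\xb_k)-F^*=\mathcal{O}\big((\log k)^{2(p-1)}/k^p\big).
\]
Here $M$ depends on the instance, so the bound does not conflict with \cite{AO}.
\end{example}

\section{Conclusion}\label{sec:con}

A run of \PGA{} with nonnegative surplus obeys the inequality of one \PPA{} step, and the error in gluing two runs is the asymmetry of the Bregman distance. For self-concordant kernels this error is of third order and can be absorbed. As a result, the rate of \PGA{} improves from $1/k$ to $k^{-\log_2(1+\sqrt2)}$, up to logarithms, through the choice of step sizes alone. We have not optimized the absolute constants, and the line search still takes the base step size $\gamma$ as an input. We do not know whether the logarithmic factor in \eqref{eq:ls2} can be removed, or whether adaptive step sizes allow a larger exponent.

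\end{document}
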